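\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\def\bR{{\mathbf R}}\def\bE{{\mathbf E}}\def\bS{{\mathbf S}}
\def\N{{\cal N}}\def\M{{\cal M}}\def\U{{\cal U}}\def\Z{{\cal Z}}
\def\cE{{\cal E}}\def\cH{{\cal H}}\def\cL{{\cal L}}\def\cG{{\cal G}}
\def\Tr{\mathop{\rm Tr}}\def\Prob{\mathop{\rm Prob}}\def\Det{\mathop{\rm Det}}
\def\TV{{\rm TV}}\def\Opt{{\rm Opt}}\def\e{{\rm e}}
\def\qed{\hfill$\Box$}

\title{The Computational Price of Testing\\ Convex Gaussian Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Juditsky and Nemirovski compute quadratic detectors for Gaussian hypotheses with uncertain covariance by convex programming, but give up near-optimality in doing so. We determine how much has to be given up. Let each of two hypotheses on a distribution $\N(\theta,\Theta)$ in $\bR^d$ restrict $(\theta,\Theta)$ to a convex compact set given by explicit linear matrix inequalities, with $I\preceq\Theta\preceq\kappa I$. A quadratic detector computable in polynomial time needs $O(\kappa)$ times the minimax number of observations. Our main result is that, unless ${\rm NP}={\rm RP}$, no polynomial-time test, quadratic or not, guarantees the factor $c\kappa$ on all such problems, where $c>0$ is an absolute constant. This holds for every large fixed $\kappa$, and for $\kappa$ of order $d^\alpha$ with any rational $\alpha\in(0,1/5)$.

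If integer factoring has no polynomial-size circuits, a gap of the same order occurs on a single sequence of convex problems. There, 144 observations suffice for a test of unrestricted complexity, while polynomial-size circuits need $\Omega(\kappa)$.
\end{abstract}

\section{Introduction}

We start from the approach to testing developed by Goldenshluger, Juditsky and Nemirovski \cite{GJN} and extended in \cite{JN}:
\begin{quote}
Two hypotheses are specified by convex sets of parameters, and these sets are the input of an algorithm. The algorithm solves a convex program and returns a function of the observation, called a {\sl detector}. The hypotheses are decided upon by the sign of the sum of its values over the sample.
\end{quote}
For Gaussian observations with known covariance, and for Poisson and discrete observations, this approach has two properties \cite{GJN}:
\begin{itemize}
\item[A)] the test is built and applied in polynomial time;
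\item[B)] at a fixed risk level, its sample size is within a constant factor of the minimax one, whatever the convex hypotheses are.\footnote{The statistical mechanism behind B) goes back to Le Cam \cite{LeCam} and Birg\'e \cite{Birge}. See \cite{PW} for related results on estimating linear functionals in exponential families.}
\end{itemize}
In \cite{JN}, property A) is extended to a much wider range of models, and B) is no longer claimed. A central example, treated in \cite[Section 5]{JN} by quadratic detectors, is the Gaussian model with uncertain covariance. It is natural to ask whether B) can be recovered there by a better convex program, or by an efficient test of some other kind.

We show that it cannot, and we find the order of the unavoidable loss. Assume that the hypotheses are given by linear matrix inequalities and that all covariance matrices lie between $I$ and $\kappa I$.
\begin{enumerate}
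\item A variant of the quadratic detector of \cite{JN} attains the minimax sample size within the factor $300\kappa$ (Theorem \ref{th:upper}). This is the easy part.
\item Unless ${\rm NP}={\rm RP}$, no polynomial-time test attains it within the factor $10^{-7}\kappa$ on all instances, for any fixed $\kappa\geq10^7$. The same order of loss holds when $\kappa$ grows as $d^\alpha$ with rational $\alpha<1/5$, so the loss can be polynomial in the dimension (Theorem \ref{th:hard}).
\item Suppose that some two disjoint NP languages cannot be separated by polynomial-size circuits; this is so if factoring has no such circuits. Then a gap of order $\kappa$ remains even when the hypotheses are fixed in advance and unlimited time is spent on designing the test (Theorem \ref{th:fixed}).
\end{enumerate}
Thus, in this range of $\kappa$ and unless ${\rm NP}={\rm RP}$, quadratic detectors give the best worst-case guarantee available to any efficient method, up to an absolute constant. Our hard instances are specially constructed, the constants are crude, and we do not determine the best factor for $\kappa\geq d^{1/5}$.

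Gaps between statistical and computational sample sizes are known for sparse principal components and related problems \cite{BR,BBH}. There the alternative is nonconvex, and the lower bounds rest on average-case conjectures such as planted clique. Gaps in learning theory have been derived from cryptographic assumptions \cite{DGR} and from NP-hardness \cite{BKST}. Closest in spirit to our result is \cite{ZWJ}, where a worst-case assumption shows that a conditioning parameter cannot be removed from the risk of efficient sparse regression; that problem is again nonconvex. In our instances the hypotheses are convex, linear functions can be optimized over them in polynomial time, and the observations are exactly Gaussian. We know of no published gap in this setting.

We borrow several tools. The passage from choosing between two formulas to solving SAT is due to Selman \cite{Selman}. Satisfying assignments are hidden by soft covering \cite{Wyner,HV}, with dictionaries arranged as in sparse superposition codes \cite{JB}. Proposition \ref{pr:energy} is a restricted isometry property in the spirit of \cite{CT}.

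Section \ref{s:setup} fixes the model. Section \ref{s:main} presents the efficient test and states the lower bound, which is proved in Section \ref{s:hard}. Section \ref{s:fixed} treats fixed hypotheses. The longer proofs are in the appendix.

\section{Setup}\label{s:setup}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\TV$ for the total variation distance. The letter $C$ denotes absolute constants.

\subsection{Convex Gaussian hypotheses}
An {\sl instance} consists of an integer $\kappa\geq1$ and two disjoint convex compact sets
$$
\M_\chi\subset\{(\theta,\Theta)\in\bR^d\times\bS^d:\ I\preceq\Theta\preceq\kappa I\},\qquad\chi=1,2.
$$
Each set is given as an affine image of the solution set of a linear matrix inequality with rational data. A strictly feasible rational point and a bound on the norm of the solutions are part of the input. The ellipsoid method then optimizes linear functions over $\M_\chi$ to any accuracy in polynomial time \cite{GLS}.

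We observe $K$ independent copies of $\omega\sim\N(\theta,\Theta)$. Hypothesis $H_\chi$ states that $(\theta,\Theta)\in\M_\chi$. The instance is {\sl centered} if $\theta=0$ on both sets.

\subsection{Tests and near-optimality}
The {\sl risk} of a possibly randomized test is the supremum, over $\M_1\cup\M_2$, of its probability of error. Let $K_*$ be the smallest number of observations for which some test has risk at most $1/3$. No computational restriction is imposed in this definition.

A {\sl polynomial-time test} is a randomized algorithm which receives an instance and $K$ observations, and accepts one of the two hypotheses. It runs in time polynomial in $K$ and in the length of the instance, and the observations are given to it with polynomially many binary digits. It is {\sl $\gamma$-near-optimal} on a class of instances if, on each of them, its risk is at most $1/3$ whenever $K\geq\gamma K_*$.

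\section{Quadratic detectors and the limits of efficient testing}\label{s:main}

\subsection{An efficient test}
Given two independent observations $\omega,\omega'$, put $\bar\omega=(\omega+\omega')/2$ and $\zeta=(\omega-\omega')/\sqrt2$. These vectors are independent, with laws $\N(\theta,\Theta/2)$ and $\N(0,\Theta)$. Let
\begin{align*}
\cH&=\{(h,H)\in\bR^d\times\bS^d:\ \|H\|\leq1/(2\kappa)\},\\
\Phi(h,H;\theta,\Theta)&=h^T\theta+\tfrac14h^T\Theta h+\tfrac12\Tr(\Theta H)+\tfrac\kappa2\Tr(H\Theta H).
\end{align*}
We have $-\ln(1-x)\leq x+x^2$ for $|x|\leq1/2$, and $\Tr(\Theta H\Theta H)\leq\kappa\Tr(H\Theta H)$. Hence, on $\cH$,
$$
\ln\bE\exp\{h^T\bar\omega+\tfrac12\zeta^TH\zeta\}
=h^T\theta+\tfrac14h^T\Theta h-\tfrac12\ln\Det(I-\Theta^{1/2}H\Theta^{1/2})\leq\Phi(h,H;\theta,\Theta).
$$
The function $\Phi$ is convex in $(h,H)$ and linear in $(\theta,\Theta)$, so the construction of \cite[Section 3]{JN} applies. Put $\Phi_\chi=\max_{\M_\chi}\Phi$, and let $(h_*,H_*)$ solve
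\begin{equation}\label{eq:opt}
\Opt=\min_{(h,H)\in\cH}\tfrac12\left[\Phi_1(-h,-H)+\Phi_2(h,H)\right].
\end{equation}
The detector
$$
\phi=h_*^T\bar\omega+\tfrac12\zeta^TH_*\zeta+\tfrac12\left[\Phi_1(-h_*,-H_*)-\Phi_2(h_*,H_*)\right]
$$
satisfies $\bE\e^{-\phi}\leq\e^{\Opt}$ under $H_1$ and $\bE\e^{\phi}\leq\e^{\Opt}$ under $H_2$. We split the sample into pairs and accept $H_1$ when the sum of the values of $\phi$ is nonnegative. By Markov's inequality, the risk is at most $\exp\{\lfloor K/2\rfloor\Opt\}$.

\begin{theorem}\label{th:upper}
For every instance, $\Opt\leq-1/(72\kappa K_*)$. Consequently, there is a polynomial-time test which is $300\kappa$-near-optimal on all instances.
\end{theorem}
{\bf Proof.} Fix $(\theta_\chi,\Theta_\chi)\in\M_\chi$ and set
$$
u=\theta_1-\theta_2,\quad\Sigma=\Theta_1+\Theta_2,\quad D=\Sigma^{-1/2}(\Theta_1-\Theta_2)\Sigma^{-1/2},\quad\r{}\rho=u^T\Sigma^{-1}u+\|D\|_F^2.
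$$
The Hellinger affinity of the two Gaussian laws is $\exp\{-\frac14u^T\Sigma^{-1}u\}\Det(I-D^2)^{1/4}$. It is at least $\e^{-\rho/2}$ when $\rho\leq1/2$. In that case a test of risk $1/3$ forces $\sqrt{1-\e^{-K_*\rho}}\geq1/3$. So in all cases $\rho\geq1/(9K_*)$.

Take $h=2\Sigma^{-1}u$ and $H=\kappa^{-1}\Sigma^{-1/2}D\Sigma^{-1/2}$. Since $\Sigma\succeq2I$ and $\|D\|\leq1$, we have $(h,H)\in\cH$ and $\Tr(H\Sigma H)\leq\|D\|_F^2/(2\kappa^2)$. Therefore
$$
\tfrac12\left[\Phi(-h,-H;\theta_1,\Theta_1)+\Phi(h,H;\theta_2,\Theta_2)\right]
\leq-\tfrac12u^T\Sigma^{-1}u-\frac{\|D\|_F^2}{8\kappa}\leq-\frac{\rho}{8\kappa}.
$$
Sion's minimax theorem gives the bound on $\Opt$. For $K\geq300\kappa K_*$ the risk is thus at most $\e^{-2}$. Solving (\ref{eq:opt}) by the ellipsoid method and evaluating $\phi$, both to accuracy $1/(10K)$, keeps it below $1/3$. \qed

\subsection{Main result}
\begin{theorem}\label{th:hard}
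Assume that ${\rm NP}\neq{\rm RP}$. Then the following hold, already for centered instances.
\begin{itemize}
\item[\rm(i)] For any fixed integer $\kappa\geq10^7$, no polynomial-time test is $10^{-7}\kappa$-near-optimal on the instances with this $\kappa$.
\item[\rm(ii)] For any rational $\alpha\in(0,1/5)$, no polynomial-time test is $10^{-7}d^\alpha$-near-optimal on all instances of sufficiently large dimension $d$ with $\kappa\leq d^\alpha$.
\item[\rm(iii)] For any fixed integer $\kappa\geq10^7$, no polynomial-time algorithm returns a number between $K_*$ and $10^{-7}\kappa K_*$ on every instance with this $\kappa$.
\end{itemize}
\end{theorem}
By Theorem \ref{th:upper}, the factors in (i) and (ii) are sharp up to an absolute constant.

\section{Building hard hypotheses}\label{s:hard}

We attach to two Boolean formulas $\varphi_1,\varphi_2$ two convex sets of covariance matrices, separated by a gap in the trace. This gap is detected from a bounded number of observations, unless the covariance has a large Frobenius norm.

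A covariance with a large Frobenius norm encodes fractional solutions of the corresponding formula. Their distance from integrality shows in the norms of certain blocks, which can be estimated from two observations, and it shows in different blocks under the two hypotheses. So the hypotheses are easy to tell apart, unless both formulas have integral solutions.

On the other hand, if $\varphi_\chi$ is satisfiable, then $H_\chi$ can imitate a law $Q$ of $\Omega(\kappa)$ observations which depends neither on $\chi$ nor on the satisfying assignment. When exactly one formula is satisfiable, a near-optimal test run on a sample from $Q$ must point to it.

\subsection{Situation}
We are given the following data.
\begin{itemize}
\item Two formulas $\varphi_1,\varphi_2$ in the same $n$ variables. Each is a conjunction of at most $n$ clauses of three literals, not necessarily distinct.
\item A $q\times q$ array of {\sl public} variables among these, such that every satisfying assignment has exactly one 1 in each row. Public variables are needed only in Section \ref{s:fixed}; for Theorem \ref{th:hard} we take $q=0$.
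\item An integer $\kappa\geq10^7$, and a tolerance $\eta\leq1/(100n)$ with $1/\eta$ a positive integer.
\end{itemize}
There are $2n$ {\sl main types} $\nu=(1,i)$ and $\nu=(2,i)$, $i\leq n$, and a {\sl public type} $\nu=(0,i)$ for each public variable $i$. Our covariance matrices are block-diagonal, with $M=10^7n\eta^{-2}$ blocks of each type. Let $L\leq3nM$ be the number of all blocks, and $L_0=2nM$ the number of main ones. With a large absolute constant $C_0$, set
\begin{equation}\label{eq:par}
\begin{gathered}
\lambda=\lfloor\kappa/12\rfloor,\qquad R=L\lambda^3\eta^{-2},\qquad r=\lceil C_0R\ln^2R\rceil,\\
k=100L\lambda r,\qquad N=100L\lambda^2,\qquad p=Nr=\lambda k,\qquad S=10^6nN^2k^2.
\end{gathered}
\end{equation}
Every block $\Theta_\ell$ has size $p\times p$, and is divided into $r\times r$ sub-blocks $\Theta_{\ell,jj'}$, $j,j'\leq N$. Put $d_0=L_0p$. The total dimension satisfies
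\begin{equation}\label{eq:dim}
d=Lp\leq(n/\eta)^{C}\kappa^5\ln^2\kappa.
\end{equation}
Finally, we draw a {\sl dictionary} of independent {\sl atoms}
$$
a^{\ell b}_{jts}\sim\N(0,I_r),\qquad \ell\leq L,\ b\in\{0,1\},\ j\leq N,\ t\leq k,\ s\leq S.
$$
Their entries are rounded to a number of binary digits which is a sufficiently large polynomial in $n,\kappa,1/\eta$. The dictionary is part of the instance, so it is known to the test.

\subsection{Construction}
A {\sl slot} is a triple $(j,j',t)$ with $j<j'\leq N$ and $t\leq k$. Its {\sl cells} are the tuples $e=(j,j',t,s,s')$ with $s,s'\leq S$. The polytope $\Z_\chi$ has variables $z_e$, $x_{ei}$ ($i\leq n$) and $y_i$ ($i$ public), subject to the following constraints.
\begin{itemize}
\item $0\leq x_{ei}\leq z_e$, and the sum of $z_e$ over each slot is at most 1.
\item For each cell $e$ and each clause of $\varphi_\chi$, the values of the three literals sum to at least $z_e$. Here variable $i$ has value $x_{ei}$, and its negation has value $z_e-x_{ei}$.
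\item For public $i$, the sum of $x_{ei}$ over each slot is at most $y_i$. The sum of $y_i$ over each row of the public array is at most 1.
\end{itemize}
A point of $\Z_\chi$ defines weights
$$
(c^0_{\nu e},c^1_{\nu e})=\left\{\begin{array}{ll}
(z_e-x_{ei},\ x_{ei}),&\nu=(\chi,i),\\
(z_e,\ 0),&\nu=(3-\chi,i),\\
(0,\ x_{ei}),&\nu=(0,i).\end{array}\right.
$$
Let $\U_\chi$ be the set of symmetric matrices $\Theta={\rm Diag}\{\Theta_1,\dots,\Theta_L\}$ with two properties. First, there is a point of $\Z_\chi$ such that, for every block $\ell$, with $\nu$ its type,
\begin{equation}\label{eq:off}
\Theta_{\ell,jj'}=\frac1k\sum_{t,s,s',b}c^b_{\nu,(j,j',t,s,s')}\;a^{\ell b}_{jts}\,[a^{\ell b}_{j'ts'}]^T,\qquad j<j'.
\end{equation}
Second,
\begin{equation}\label{eq:lmi}
I\preceq\Theta\preceq\kappa I,\qquad\Theta_{\ell,jj}\preceq4I\ \ \forall\ell,j,\qquad
(-1)^\chi\Big[\sum_{\ell\ \rm main}\Tr\Theta_\ell-3d_0\Big]\geq\lceil\sqrt{d_0}\,\rceil.
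\end{equation}
We put $\M_\chi=\{0\}\times\U_\chi$.

For every dictionary these sets form an instance, of length polynomial in $n,\kappa,1/\eta$. They are disjoint because of the trace constraint, and all variables are bounded. A strictly feasible point is obtained by taking all $z_e$ equal and small, $x_{ei}=z_e/2$, $y_i=1/(2q)$, and $\Theta_{\ell,jj}=(3+(-1)^\chi/2)I$.

\subsection{What the observations reveal}
Let $J$ be the number of slots. For a point of $\Z_\chi$ and a block $\Theta_\ell$, define
$$
F=\frac\lambda J\sum_ez_e^2,\qquad f_\nu=\frac\lambda J\sum_{e,b}(c^b_{\nu e})^2\leq F,\qquad
\cE(\Theta_\ell)=\frac{N}{(N-1)p}\sum_{j\neq j'}\|\Theta_{\ell,jj'}\|_F^2.
$$
\begin{proposition}\label{pr:energy}
With probability at least $0.99$, the dictionary has the following property. For both $\chi$, every point of $\Z_\chi$ and every block $\ell$, with $\nu$ its type, relation {\rm(\ref{eq:off})} implies
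\begin{equation}\label{eq:energy}
|\cE(\Theta_\ell)-f_\nu|\leq\eta/2.
\end{equation}
\end{proposition}
The proof is in Appendix \ref{a:energy}.

Consider a point of $\Z_1$ and a point of $\Z_2$. We mark the associated quantities by superscripts and put $\bar F=\max[F^1,F^2]$. Call the two points {\sl confusable} if
$$
\bar F\geq1\qquad\hbox{and}\qquad|f^1_\nu-f^2_\nu|\leq4\eta\bar F\quad\forall\nu.
$$
\begin{lemma}\label{le:test}
If the dictionary has the property of Proposition {\rm\ref{pr:energy}} and there is no confusable pair, then $K_*\leq144$.
\end{lemma}
{\bf Proof.} Fix the true covariance $\Theta\in\U_\chi$ and a point of $\Z_\chi$ representing it. By (\ref{eq:lmi}) and (\ref{eq:energy}),
\begin{equation}\label{eq:frob}
\|\Theta_\ell\|_F^2\leq(F+17)p.
\end{equation}
Let $v,v'$ be the parts of the first two observations in block $\ell$, and let $v_j,v'_j\in\bR^r$ be their pieces. Then $\bE(v^Tv')^2=\|\Theta_\ell\|_F^2$ and $\bE(v^Tv')^4\leq9\|\Theta_\ell\|_F^4$, and likewise for the pieces. Hence
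$$
\frac{N}{(N-1)p}\Big[(v^Tv')^2-\sum_j(v_j^Tv'_j)^2\Big]
$$
is an unbiased estimate of $\cE(\Theta_\ell)$, with standard deviation at most $12(F+17)\leq204(F+1)$. Let $\hat f_\nu$ be its average over the $M$ independent blocks of type $\nu$. Chebyshev's inequality and (\ref{eq:energy}) show that
\begin{equation}\label{eq:plaus}
|\hat f_\nu-f_\nu|\leq\eta(1+F)\quad\forall\nu,
\end{equation}
except with probability at most $3n\cdot4\cdot204^2/(M\eta^2)\leq0.05$.

Call a hypothesis {\sl plausible} if some point of its polytope satisfies (\ref{eq:plaus}). If exactly one hypothesis is plausible, the test accepts it. Otherwise it averages, over 144 observations, the squared norm of the main coordinates. It accepts $H_2$ if this average exceeds $3d_0$, and $H_1$ if not.

On the event (\ref{eq:plaus}) the true hypothesis is plausible. If $F>1$, the other one is not, since its point would be confusable with ours. If $F\leq1$, then by (\ref{eq:frob}) the average has variance at most $36d_0/144$. Its mean is at distance at least $\sqrt{d_0}$ from $3d_0$, on the correct side. So the risk is at most $0.05+0.25<1/3$. \qed

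\medskip
A point of $\Z_\chi$ with $F>0$ defines a random assignment. Draw a cell $e$ with probability proportional to $z_e^2$, put $\xi_i=x_{ei}/z_e$, and let $w\in\{0,1\}^n$ be obtained by rounding $\xi$ to the nearest integers.
\begin{lemma}\label{le:round}
For a confusable pair, $|F^1-F^2|\leq4\eta\bar F$. Moreover, for both $\chi$ we have $F^\chi\geq\bar F/2$ and
$$
\bE|\xi_i-w_i|\leq16\eta\quad\forall i,\qquad\Prob\{w\hbox{ does not satisfy }\varphi_\chi\}\leq48n\eta<1.
$$
In particular, a confusable pair can exist only if both formulas are satisfiable.
\end{lemma}
{\bf Proof.} Let $D_i^\chi=F^\chi-f^\chi_{(\chi,i)}\geq0$. Since $f^\chi_{(3-\chi,i)}=F^\chi$, the types $(1,i)$ and $(2,i)$ give
$$
F^2-F^1+D_i^1\leq4\eta\bar F,\qquad F^1-F^2+D_i^2\leq4\eta\bar F.
$$
Hence $|F^1-F^2|\leq4\eta\bar F$, so that $F^\chi\geq\bar F/2$. Adding the two inequalities gives $D_i^\chi\leq8\eta\bar F\leq16\eta F^\chi$. Now $D_i^\chi/F^\chi=\bE\,2\xi_i(1-\xi_i)\geq\bE|\xi_i-w_i|$. If $w$ violates a clause, the constraint for that clause forces $|\xi_i-w_i|\geq1/3$ for some $i$. Markov's inequality completes the proof. \qed

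\subsection{What the observations hide}
From now on,
$$
K=\lfloor\lambda/400\rfloor=\lfloor\kappa/4800\rfloor.
$$
Given an assignment $w$, call a block {\sl inactive} if it has type $(0,i)$ with $w_i=0$, and {\sl active} otherwise. Let $Q_w$ be the following law of $K$ observations. Their parts in block $\ell$ are the columns of
\begin{equation}\label{eq:sim}
\sqrt2\,G_\ell+k^{-1/2}V_\ell\,g_\ell .
\end{equation}
Here $G_\ell\in\bR^{p\times K}$, $V_\ell\in\bR^{p\times k}$ and $g_\ell\in\bR^{k\times K}$ are independent standard Gaussian matrices, except that $V_\ell=0$ for inactive blocks. The law $Q_w$ depends on $w$ only through the public variables, and it does not involve the dictionary. Polynomially many digits of a sample from it can be generated in polynomial time, with error $10^{-3}$ in total variation.

\begin{proposition}\label{pr:sim}
With probability at least $0.99$, the dictionary has the following property. Let $\chi\in\{1,2\}$, and let $w$ satisfy $\varphi_\chi$. Suppose a test based on $K$ observations accepts $H_\chi$ with probability at least $2/3$ for every $\Theta\in\U_\chi$. Then it accepts $H_\chi$ with $Q_w$-probability at least $0.57$.
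\end{proposition}
The proof is in Appendix \ref{a:sim}. We call a dictionary {\sl good} if it has the properties of both Propositions \ref{pr:energy} and \ref{pr:sim}.

\subsection{Proof of Theorem \ref{th:hard}}
Take $q=0$ and $\eta=1/(100n)$. Then $Q_w=Q$ does not depend on $w$. Note that $K\geq144\cdot2\cdot10^{-7}\kappa$.

(i) Suppose that a $10^{-7}\kappa$-near-optimal polynomial-time test exists. Given $\varphi_1,\varphi_2$, draw a dictionary, build the instance, and run the test on a sample from $Q$.

Assume that exactly one of the formulas, $\varphi_\chi$, is satisfiable. For a good dictionary, Lemmas \ref{le:test} and \ref{le:round} give $K_*\leq144$. So the test has risk at most $1/3$ with $K$ observations, and Proposition \ref{pr:sim} applies to it. Allowing for finite precision in sampling, it returns $\chi$ with probability at least $0.98\cdot0.57-0.005>0.55$. A majority vote over $O(\ln n)$ independent runs reduces the probability of error to $1/(3n)$.

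Now let $\varphi$ be a 3SAT formula, and let $n$ be its number of variables plus its number of clauses. We fix the variables one by one. At each step we form two formulas, by adding to the current one a clause which sets the next variable to 0 or to 1. We keep the formula returned by the above procedure.

If the current formula is satisfiable, then so is the one we keep, except with probability $1/(3n)$: either both candidates are satisfiable, or the procedure finds the one that is. At the end we check whether the resulting assignment satisfies $\varphi$. This is an RP algorithm for 3SAT.

(ii) Take $\kappa=n^A$, where the integer $A$ depends on $\alpha$. By (\ref{eq:dim}), if $A$ is large enough, then $d\leq\kappa^{1/\alpha}$ for all large $n$. Append coordinates which are independent $\N(0,1)$ under both hypotheses, to reach the dimension $d'=\lceil\kappa^{1/\alpha}\rceil$. Then $\kappa\leq(d')^\alpha\leq2\kappa$, all sizes are polynomial in $n$, and the argument for (i) applies.

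(iii) Take $\varphi_1=\varphi_2=\varphi$ and a good dictionary. If $\varphi$ is not satisfiable, then $K_*\leq144$. If it is, then $K_*>K$, because no test can accept each of the two hypotheses with $Q$-probability $0.57$. The approximation in question distinguishes these cases. Hence ${\rm NP}\subset{\rm BPP}$, which implies ${\rm NP}={\rm RP}$ \cite{Ko}. \qed

\section{Beyond uniform algorithms: fixed hypotheses}\label{s:fixed}

In Theorem \ref{th:hard} the hypotheses are part of the input. One might hope that for any given hypotheses a fast near-optimal test exists, although it is hard to find. We exclude this under a standard worst-case assumption (cf.\ \cite{GS}).
\begin{quote}
{\bf Assumption I:} {\sl There are disjoint languages $\cL_1,\cL_2\in{\rm NP}$ such that no family of polynomial-size circuits returns $\chi$ on every string of $\cL_\chi$, $\chi=1,2$.}
\end{quote}
It holds if ${\rm NP}\cap{\rm coNP}\not\subset{\rm P/poly}$, and in particular if integer factoring has no polynomial-size circuits.

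\begin{theorem}\label{th:fixed}
Let Assumption I hold, and let $\kappa_m\geq10^7$ be integers bounded by a polynomial in $m$. There is a sequence of centered instances, of length polynomial in $m$ and with $\kappa=\kappa_m$, such that
\begin{itemize}
\item[\rm(i)] $K_*\leq144$ for every $m$;
\item[\rm(ii)] no family of randomized circuits of size polynomial in $m$, using $\lfloor\kappa_m/4800\rfloor$ observations, has risk at most $1/3$ for all large $m$.
\end{itemize}
\end{theorem}
The string to be classified is now carried by the observations, through the public blocks. Convexity forces the hypotheses to contain mixtures of different strings, and we use an error-correcting code to keep these apart.

\medskip\noindent
{\bf Proof.} {\bf 1$^0$.} Choose a prime $q$ between $64\lambda m$ and $128\lambda m$. View a string in $\{0,1\}^m$ as a polynomial $P$ of degree less than $m$ over $\mathbf F_q$. Its {\sl code} is the $q\times q$ array with ones at the positions $(u,P(u))$ and zeros elsewhere. The codes of distinct strings agree in fewer than $m$ rows.

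By the Cook--Levin theorem, there are formulas $\varphi_1,\varphi_2$ of polynomial size with the following property: a public array extends to a satisfying assignment of $\varphi_\chi$ exactly when it is the code of a string in $\cL_\chi\cap\{0,1\}^m$. Apply the construction of Section \ref{s:hard} to these formulas, with $\eta=1/(400n^2)$ and a fixed good dictionary.

{\bf 2$^0$.} By Lemma \ref{le:test}, claim (i) follows if there is no confusable pair. Suppose there is one. For public $i$, put
$$
\beta_i^\chi=f^\chi_{(0,i)}/F^\chi=\bE\,\xi_i^2,\qquad\pi_i^\chi=\Prob\{w_i=1\mid w\hbox{ satisfies }\varphi_\chi\},
$$
where $\xi$ and $w$ come from the point of $\Z_\chi$. By confusability and Lemma \ref{le:round}, $|\beta_i^1-\beta_i^2|\leq16\eta$ and $|\beta^\chi_i-\pi^\chi_i|\leq32\eta+48n\eta$. Since $n\geq q$, it follows that
\begin{equation}\label{eq:pi}
|\pi_i^\chi-\beta_i^1|\leq96n\eta\leq\frac1{4q},\qquad\chi=1,2.
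\end{equation}
Let $y$ belong to the point of $\Z_1$. The constraints give $f^1_{(0,i)}\leq\lambda y_i^2$. As $F^1\geq1/2$, we get $\beta_i^1\leq2\lambda y_i^2$.

Fix a row of the public array. On it, both $\pi^1$ and $\pi^2$ are probability vectors. At most $8\lambda$ of its positions have $y_i\geq1/(8\lambda)$. Over the remaining positions $\beta_i^1$ sums to at most $1/4$, so by (\ref{eq:pi}) $\pi_i^1$ sums to at most $1/2$. The Cauchy inequality and (\ref{eq:pi}) now give, for sums over the row,
$$
\sum_i\pi_i^1\pi_i^2\geq\sum_i(\pi_i^1)^2-\frac1{2q}\geq\frac1{32\lambda}-\frac1{128\lambda}>\frac1{64\lambda}.
$$
The average of the left-hand side over the rows is the expected fraction of rows in which two independent random codes agree. One of them encodes a string of $\cL_1$ and the other a string of $\cL_2$. This fraction is less than $m/q\leq1/(64\lambda)$, a contradiction.

{\bf 3$^0$.} Suppose that circuits as in (ii) exist. Given a string, compute its code. The code determines the law $Q_w$. Draw a sample from this law and apply the circuit. If the string is in $\cL_\chi$, then by Proposition \ref{pr:sim} the answer is $\chi$ with probability at least $0.56$. A majority vote over $O(m)$ runs errs with probability less than $2^{-m}$. As in \cite{Adleman}, some choice of the random bits is then correct for all strings of length $m$ in $\cL_1\cup\cL_2$. This contradicts Assumption I. \qed

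\appendix
\section{Proofs}

\subsection{Preliminaries}
We use four standard facts.
\begin{itemize}
\item[(F1)] An $a\times b$ standard Gaussian matrix has spectral norm at most $\sqrt a+\sqrt b+\tau$, except with probability $\e^{-\tau^2/2}$ \cite{DS}.
\item[(F2)] For a standard Gaussian vector $g$ and a square matrix $A$,
$$\Prob\{|g^TAg-\Tr A|>2\|A\|_F\sqrt\tau+2\|A\|\tau\}\leq2\e^{-\tau};$$
see \cite[Example 2.12]{BLM}.
\item[(F3)] Suppose a function of $S$ independent arguments changes by at most $\delta$ when one argument is changed. Then it exceeds its mean by $\tau$ with probability at most $\exp\{-2\tau^2/(S\delta^2)\}$ \cite[Theorem 6.2]{BLM}.
\item[(F4)] For a $k\times K$ standard Gaussian matrix $g$ with $k>K+3$ (see \cite{vR}),
$$\bE(g^Tg)^{-2}=\frac{k-1}{(k-K)(k-K-1)(k-K-3)}\,I.$$
\end{itemize}
In both proofs below the atoms are exactly Gaussian until the last step, which accounts for rounding.

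\subsection{Proof of Proposition \ref{pr:energy}}\label{a:energy}

\paragraph{1$^0$.} Put $\Lambda=\ln(100LNkS)$ and $\delta=\Lambda\sqrt k/r$. By (\ref{eq:par}), $\Lambda\leq C\ln(C_0R)$, and therefore
\begin{equation}\label{eq:delta}
\sqrt{\Lambda/r}\leq\delta=10\Lambda\sqrt{L\lambda/r}\leq\frac{C\ln C_0}{\sqrt{C_0}}\cdot\frac\eta\lambda .
\end{equation}
We take $C_0$ large enough that $\delta\leq1/12$. Except with probability $C\e^{-\Lambda}$, the following hold.
\begin{itemize}
\item[(a)] For any atoms $a,a'$, the number $a^Ta'/r$ is within $12\sqrt{\Lambda/r}$ of 1 if they are the same atom, and of 0 otherwise.
\item[(b)] For any $\ell,j$ and any choice of one atom $a^{\ell b}_{jts}$ for each $t$, the $r\times k$ matrix of the chosen atoms has norm at most $5\sqrt{k\Lambda}$.
\end{itemize}
For (a), apply (F2) with $\tau=4\Lambda$ to at most $\e^{2\Lambda}$ pairs. For (b), apply (F1) with $\tau^2=6k\Lambda$ to at most $LN(2S)^k\leq\e^{(k+1)\Lambda}$ matrices.

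\paragraph{2$^0$.} Fix $\ell$ and $j<j'$. Let $\cal C$ be the polytope of nonnegative arrays $c=(c_{tbss'})$ with $\sum_{b,s,s'}c_{tbss'}\leq1$ for each $t$. Define
$$
Y(c)=\sum_{t,b,s,s'}c_{tbss'}\,a^{\ell b}_{jts}[a^{\ell b}_{j'ts'}]^T,\qquad
B(c,c')=r^{-2}\Tr\big(Y(c)^TY(c')\big)-\langle c,c'\rangle.
$$
We claim that $|B|\leq Ck\delta$ on ${\cal C}\times{\cal C}$. Since $B$ is bilinear, it suffices to consider pairs of vertices. There are at most $(2S^2+1)^{2k}\leq\e^{6k\Lambda}$ such pairs.

A vertex selects at most one triple $(b,s,s')$ for each $t$. Thus $Y(c)=\sum_tu_tv_t^T$ and $Y(c')=\sum_tu'_t[v'_t]^T$. Here $u_t,u_t'$ are atoms with first indices $(j,t)$, $v_t,v_t'$ are atoms with first indices $(j',t)$, and terms with nothing selected are zero. We have
$$
\Tr\big(Y(c)^TY(c')\big)=\sum_t(u_t^Tu_t')(v_t^Tv_t')+\sum_{t\neq t'}(u_t^Tu'_{t'})(v_t^Tv'_{t'}).
$$
By (a), the first sum divided by $r^2$ differs from $\langle c,c'\rangle$ by at most $36k\delta$.

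For the second sum, condition on the atoms with index $j$, assuming that they satisfy (a) and (b). Let $\Gamma$ be the matrix with zero diagonal and off-diagonal entries $u_t^Tu'_{t'}$. Then $\|\Gamma\|_F\leq12k\sqrt{r\Lambda}$ by (a), and $\|\Gamma\|\leq50k\Lambda$ by (b).

The second sum is a quadratic form in the atoms with index $j'$, which are independent of those we conditioned on. Its matrix has zero trace, because $v_t$ and $v'_{t'}$ are different atoms when $t\neq t'$. Its Frobenius norm is at most $\sqrt r\|\Gamma\|_F$, and its spectral norm is at most $\|\Gamma\|$. By (F2) with $\tau=10k\Lambda$, the magnitude of the sum is at most
$$
C\big(k^{3/2}r\Lambda+k^2\Lambda^2\big)=Ckr^2(\delta+\delta^2),
$$
except with probability $2\e^{-10k\Lambda}$. A union bound over the pairs of vertices and over $(\ell,j,j')$ proves the claim. The total probability of failure is less than $0.01$.

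\paragraph{3$^0$.} In (\ref{eq:off}) we have $\Theta_{\ell,jj'}=Y(c)/k$ with $c\in\cal C$. Hence
$$
\Big|\,\|\Theta_{\ell,jj'}\|_F^2-\frac{r^2}{k^2}\|c\|_2^2\,\Big|\leq C\delta\,\frac{r^2}k.
$$
Sum over $j\neq j'$, and use $J=kN(N-1)/2$ and $N^2r^2/k=\lambda p$. This gives $|\cE(\Theta_\ell)-f_\nu|\leq C\lambda\delta$. By (\ref{eq:delta}), the right-hand side is at most $\eta/4$ when $C_0$ is large. By (a), all atoms have norm at most $\sqrt{2r}$. So rounding them to polynomially many digits changes $\cE(\Theta_\ell)$ by less than $\eta/4$. \qed

\subsection{Proof of Proposition \ref{pr:sim}}\label{a:sim}
Fix $\chi$ and an assignment $w$ satisfying $\varphi_\chi$.

\paragraph{1$^0$. A random covariance.} Draw independent uniform indices $s_{jt}\in\{1,\dots,S\}$, for $j\leq N$ and $t\leq k$. Put $z_e=1$ on the cells $(j,j',t,s_{jt},s_{j't})$ and $z_e=0$ on all others. Put $x_{ei}=z_ew_i$ and $y_i=w_i$. This is a point of $\Z_\chi$.

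In each active block $\ell$, all its weight is carried by a single value $b=b(\ell)$, determined by $\chi$ and $w$. Let $V_\ell\in\bR^{p\times k}$ be the matrix whose $t$-th column is formed by the atoms $a^{\ell b(\ell)}_{jts_{jt}}$, $j\leq N$. For inactive blocks put $V_\ell=0$. Define
$$
\Theta_\ell=\sigma_\ell I+k^{-1}V_\ell V_\ell^T,\qquad
\sigma_\ell=\left\{\begin{array}{ll}2+2(-1)^\chi/\sqrt{d_0},&\ell\hbox{ main},\\ 2,&\ell\hbox{ public}.\end{array}\right.
$$
Then (\ref{eq:off}) holds, and $1.8\leq\sigma_\ell\leq2.2$. Let $V_{\ell j}$ be the $j$-th group of $r$ rows of $V_\ell$, and let $\cG$ be the event
$$
\|V_\ell\|\leq\sqrt p+2\sqrt k,\quad\|V_{\ell j}\|\leq1.2\sqrt k\quad\forall\ell,j,\qquad
\Big|\frac1k\sum_{\ell\ \rm main}\|V_\ell\|_F^2-d_0\Big|\leq\frac{\sqrt{d_0}}2.
$$
On $\cG$ we have $1.8I\preceq\Theta_\ell\preceq(2.2+9\lambda)I$ and $\Theta_{\ell,jj}\preceq3.64I$. Also, the left-hand side of the trace constraint is at least $1.5\sqrt{d_0}$. Thus (\ref{eq:lmi}) holds with a margin, and $\Theta\in\U_\chi$.

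Jointly over the dictionary and the indices, the active $V_\ell$ are independent standard Gaussian matrices. By (F1) and Chebyshev's inequality,
$$
\Prob(\cG^c)\leq L\e^{-k/2}+LN\e^{-k/200}+8/k\leq0.01,
$$
since $r\leq k/100$, $LN\leq k^2$ and $k\geq10^4$.

\paragraph{2$^0$. Hiding the assignment.} For a given dictionary, let $P$ be the law of $K$ observations with covariance $\Theta$, averaged over the indices. Under $P$, block $\ell$ of the sample is
\begin{equation}\label{eq:real}
\sqrt{\sigma_\ell}\,G_\ell+k^{-1/2}V_\ell\,g_\ell,
\end{equation}
with $G_\ell,g_\ell$ as in (\ref{eq:sim}). Let $P'$ be the law of (\ref{eq:real}) when the active $V_\ell$ are replaced by fresh Gaussian matrices. We show that, on average over the dictionary,
\begin{equation}\label{eq:soft}
\bE\,\TV(P,P')\leq Nk/\sqrt S\leq10^{-3}.
\end{equation}
The left-hand side is the distance between the two joint laws of the dictionary and the sample. We make the replacement for one pair $(j,t)$ at a time, and bound the cost of each step by $S^{-1/2}$.

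Let $v=(v_\ell)_{\ell\ \rm active}$ be the vectors in $\bR^r$ used at position $(j,t)$. Before the replacement, $v$ is chosen uniformly among $S$ independent standard Gaussian vectors $v^1,\dots,v^S$ of the dictionary. After it, $v$ is a fresh standard Gaussian vector.

Condition on all $g_\ell$. Let $g_{\ell t}$ be the $t$-th row of $g_\ell$, and $G_{\ell j}$ the $j$-th group of rows of $G_\ell$. The sample is a function of
$$
\big(\sqrt{\sigma_\ell}\,G_{\ell j}+k^{-1/2}v_\ell\,g_{\ell t}\big)_{\ell\ \rm active}
$$
and of variables which are independent of this array and of $v^1,\dots,v^S$. Let $\psi_v$ be the density of the array given $v$, and put $\bar\psi=\bE\psi_v$. By the Cauchy inequality and the independence of the $v^s$,
$$
\bE\,\TV\Big(\frac1S\sum_s\psi_{v^s},\ \bar\psi\Big)\leq\frac12\Big[\frac1S\,\bE\int\frac{\psi_v^2}{\bar\psi}\Big]^{1/2}.
$$
For the scalar channel $v\mapsto\sqrt\varrho\,v+\N(0,1)$ with $v\sim\N(0,1)$, Gaussian integration gives $\bE\int\psi_v^2/\bar\psi=1+\varrho$. Our channel is equivalent to a product of such channels: $r$ of them for each active $\ell$, with $\varrho=\|g_{\ell t}\|_2^2/(k\sigma_\ell)$. Hence
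$$
\bE\int\frac{\psi_v^2}{\bar\psi}\leq\exp\Big\{\frac rk\sum_\ell\|g_{\ell t}\|_2^2\Big\}.
$$
The mean of the right-hand side over the $g_\ell$ is $(1-2r/k)^{-LK/2}\leq\e^{2rLK/k}\leq4$. This proves (\ref{eq:soft}).

\paragraph{3$^0$. Hiding the trace.} Under $P'$, given $g_\ell$, the rows of an active block of the sample are independent with law $\N(0,\sigma_\ell I_K+W_\ell)$, where $W_\ell=g_\ell^Tg_\ell/k$. Under $Q_w$ the same holds with 2 in place of $\sigma_\ell$. So $\TV(P',Q_w)$ is at most the distance between the laws of
$$
(W_\ell)_{\ell\ \rm main}\qquad\hbox{and}\qquad(W_\ell+\epsilon I)_{\ell\ \rm main},\qquad|\epsilon|=2/\sqrt{d_0}.
$$
On the positive definite cone, the density of $W=W_\ell$ is proportional to $(\Det W)^{(k-K-1)/2}\e^{-k\Tr W/2}$. Extended by zero, it is twice continuously differentiable. Its logarithmic derivative in the direction $I$ has mean zero. By integration by parts and (F4), the variance of this derivative is
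$$
\frac{k-K-1}2\,\bE\Tr W^{-2}=\frac{Kk^2(k-1)}{2(k-K)(k-K-3)}\leq Kk,
$$
where we used $k\geq4(K+3)$. Integrating the derivative of the joint density along the shift, we obtain
\begin{equation}\label{eq:mask}
\TV(P',Q_w)\leq\frac{|\epsilon|}2\sqrt{L_0Kk}=\sqrt{K/\lambda}\leq0.05.
\end{equation}

\paragraph{4$^0$. All assignments at once.} Consider the function of the dictionary
$$
\Delta=\Prob\{\cG^c\mid\hbox{dictionary}\}+\TV(P,P').
$$
By 1$^0$ and 2$^0$, $\bE\Delta\leq0.02$. Group the atoms by their last index $s$. A given group is used with probability at most $Nk/S$, so changing it changes $\Delta$ by at most $2Nk/S$. By (F3), $\Delta\leq0.03$ except with probability $\e^{-50n}$.

There are at most $2^{n+1}$ pairs $(\chi,w)$. Thus, with probability at least $0.99$, the bound $\Delta\leq0.03$ holds for all of them, and all atoms have norm at most $\sqrt{2r}$.

Now round the atoms. Because of the margins in 1$^0$, the event $\cG$ still implies $\Theta\in\U_\chi$. Since $\Theta\succeq I$, the law $P$ moves by less than $0.01$ in total variation. Together with (\ref{eq:mask}), this shows that a test as in the proposition accepts $H_\chi$ with $Q_w$-probability at least $2/3-0.03-0.01-0.05>0.57$. \qed

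\end{document}
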